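# Identification and oracle rates for heterogeneous additive models with one binary response per subject

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The number of subgroups, their additive functions and their links are all unknown.
- Under explicit nondegeneracy conditions, three additive components identify any number of subgroups.
- With four components, least squares recovers the standardized functions, up to sign, at the oracle rate.
- Logit examples show that neither threshold can be lowered.

**Abstract.** Each subject belongs to one of $K$ hidden subgroups, independently of its continuous covariates, and gives one binary response. Every subgroup has its own additive index and its own unknown link, so the response probability is a Kolmogorov superposition. We prove that this probability determines $K$, as the least possible number of terms, and determines every index up to an affine map. The result holds for all $K$ under three conditions: each index is continuously differentiable with at least three nowhere constant components; no two indices become locally affinely related when one coordinate is deleted; and no link is an exponential polynomial on an interval. Among models with analytic error distributions, the proportions and error distributions are determined too. With four nowhere constant components and Hölder smoothness $\kappa>1$, we prove a Lipschitz inverse bound at each such model. For a design density bounded away from zero and infinity, least squares then selects $K$ consistently and estimates the standardized indices, up to sign, at the rate $n^{-\kappa/(2\kappa+1)}$. Identification can fail with two components, and this rate can fail with three.

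*Keywords:* Subgroup; Additive model; Binary response; Identifiability; Kolmogorov superposition; Oracle rate

## 1. Introduction

This paper asks whether hidden subgroups with different additive effects can be learned when each subject supplies a single yes-or-no answer. Such data are common in precision marketing and precision medicine. Liu and Lin (2019) carried the concave fusion method of Ma and Huang (2017) over to additive partially linear models. Their aim was to recover subgroup-specific functions without specifying the number of subgroups or the error distribution. Their theory concerns a response with an additive error, but their application is binary: each customer bought either an American or a Japanese car. Each of the nine reported subgroups consists of customers who made the same choice, and a partition of this kind can fit any binary data. It remains to be decided whether the distribution of such data determines the subgroup functions at all.

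Much is known in neighbouring settings. For continuous responses, Kitamura and Laage (2018) and Aragam and Yang (2023) identify mixtures of nonparametric regressions from the whole conditional distribution. A binary response offers only one number at each covariate value. Results for binary mixtures therefore tend to use linear indices (Ichimura and Thompson, 1998; Li et al., 2026) or a special regressor with large support (Fox and Gandhi, 2016). Sums of unknown functions of linear indices were studied by Diaconis and Shahshahani (1984) and Yuan (2011).

We study the threshold model
$$y_i=1\{g_i(\mathbf z_i)\ge\epsilon_i\},\qquad i=1,\dots,n,\tag{1.1}$$
with $\mathbf z_i\in Q=[0,1]^p$. Subject $i$ falls in the hidden subgroup $\mathcal G_k$ with probability $\pi_k>0$, independently of $\mathbf z_i$. Within $\mathcal G_k$, the function $g_i$ equals the *index* $f_k(\mathbf z)=\sum_jf_{kj}(z_j)$, and $\epsilon_i$ is independent of $\mathbf z_i$ with distribution function $F_k$. Linear terms in continuous covariates are included as linear components. With the *links* $H_k=\pi_kF_k$, the observable regression function is
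$$m(\mathbf z)=\sum_{k=1}^KH_k\Big(\sum_{j=1}^pf_{kj}(z_j)\Big).\tag{1.2}$$
Our results on the indices use only (1.2), and do not need monotone links.

The difficulty is that (1.2) is a Kolmogorov superposition, or shallow Kolmogorov–Arnold network. Every continuous function has this form with $K=2p+1$ and continuous indices that do not depend on the function (Kolmogorov, 1957). For smooth models, Horowitz and Mammen (2007) obtained the univariate rate for $m$, and for its components when $K=1$. They sketched an approach to the components of a network whose nodes share a covariate, and left its consistency and rate open.

Two recent preprints are the closest work. The first (arXiv:2612.09318) proves identifiability of (1.2) by an argument that uses $2K+2$ covariates. The second (arXiv:2612.38050) treats, among other things, sparse nodes and the case of two terms in as few as three covariates. It admits some links that we exclude. To our knowledge, no earlier result covers arbitrary $K$ with a fixed number of covariates, or gives the optimal rate for indices that share their covariates.

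We obtain both. The main theorem says that a function of a smooth additive index in three or more variables can be rewritten through other additive indices only if it is an exponential polynomial on some interval. Under Conditions (C1)–(C3) of Section 3, which exclude such links and indices that differ in one coordinate only, this gives the following picture. The last column also requires Hölder smoothness and a regular design.

| Nowhere constant components per index | Indices identified | Oracle rate |
|---|---|---|
| two | can fail | can fail |
| three | for every $K$ | can fail |
| four or more | for every $K$ | for every $K$ |

No panel, special regressor or large support is used, and the subgroup response surfaces may cross.

The proof fixes one covariate at a time. Each value of that covariate gives a functional relation among the same functions of the other covariates. These relations form a finite-dimensional space, so the translates of a link span a finite-dimensional space.

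Several ingredients are classical. The finiteness is a $C^1$, weighted form of Bol's theorem on the rank of a web (see Pereira and Pirio, 2015). Our proof of it uses compactness in the manner of Vitushkin and Henkin (1967) and Breiman and Friedman (1985). Letting a symmetry act on the relations of a web is an idea of Marín et al. (2006). The last step goes back to Levi-Civita (1913).

Section 2 defines the estimator and Section 3 states the theorems. Section 4 gives the examples showing sharpness. Section 5 applies the results to latent-class logit and probit models. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Parameter space

Write $\|\cdot\|$ for the norm of $L^2(Q)$. Fix $\kappa>1$ and $L\ge4$. Let $\mathcal H(I)$ be the set of functions on $I$ whose derivatives of orders $0,\dots,\lceil\kappa\rceil-1$ are bounded by $L$, the last being Hölder of order $\kappa-\lceil\kappa\rceil+1$ with constant $L$.

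An affine change of an index can be absorbed in its link. We therefore let $\Theta_K$ consist of all $\theta=(H_k,f_k)_{k\le K}$ with
$$f_{kj}\in\mathcal H([0,1]),\qquad H_k\in\mathcal H([-pL,pL]),\qquad\int_0^1f_{kj}=0,\qquad\|f_k\|=1.$$
This set is compact in the $C^1$ topology. Let $m_\theta$ denote the function (1.2). The loss is the pseudometric
$$\rho(\tilde\theta,\theta)=\min_{\sigma,\,s}\Big(\sum_{k=1}^K\|\tilde f_{\sigma(k)}-s_kf_k\|^2\Big)^{1/2},$$
where $\sigma$ runs over permutations and $s$ over $\{-1,1\}^K$. Since the components are centred, $\rho^2$ is the sum of the squared $L^2$ errors of all $Kp$ components.

### 2.2. Subgroup identification procedure

Put
$$\delta_n=n^{-\kappa/(2\kappa+1)},\qquad S_n(\theta)=\frac1n\sum_{i=1}^n\{y_i-m_\theta(\mathbf z_i)\}^2.$$

1. For $k=1,2,\dots$, let $\hat\theta^{(k)}$ minimize $S_n$ over $\Theta_k$ to within $\delta_n^2$.
2. Let $\widehat K$ be the first $k$ with $S_n(\hat\theta^{(k)})-S_n(\hat\theta^{(k+1)})\le n^{-1/4}$.
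3. Return $\hat\theta=\hat\theta^{(\widehat K)}$.

The procedure stops because $S_n\ge0$, and it needs no upper bound on $K$. The minimization is nonconvex, and we make no claim about its computational cost.

## 3. Theoretical properties

Intervals always have positive length, and a *box* is a product of bounded open intervals. For an additive function $u=\sum_ju_j(z_j)$, write $u_{-j}=u-u_j$, a function of the remaining coordinates $\mathbf z_{-j}$. A component is *active* if it is constant on no interval.

Functions $u$ and $w$ are *equivalent* on a box if $w=\lambda u+c$ there for constants $\lambda\ne0$ and $c$. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

We use the following conditions.

**(C1)** Each $f_k$ is additive and $C^1$ on $Q$, and has at least $d$ active components.

**(C2)** For $k\ne l$ and every $j$, the functions $f_{k,-j}$ and $f_{l,-j}$ are equivalent on no box.

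**(C3)** Each $H_k$ is continuous, and is an exponential polynomial on no interval in $f_k(Q)$.

**(C4)** The pairs $(y_i,\mathbf z_i)$ are independent and identically distributed, $0\le y_i\le1$, and $\mathbf z_i$ has a fixed density on $Q$ bounded away from zero and infinity.

For analytic components, active means nonconstant. Condition (C2) then says that $f_k-\lambda f_l$ depends on at least two covariates for every $\lambda\neq0$, so the subgroups may share all other components. Some such condition is necessary. If two subgroups have the same link and differ only through first components $\pm(z_1-\frac12)^3$, these can be replaced by $\pm|z_1-\frac12|^3$ without changing $m$.

Condition (C3) holds whenever $F_k$ is real analytic on $\mathbb R$; see (F3) in the Appendix. It thus covers logistic, normal, extreme value and Student errors, and finite mixtures of them. It excludes uniform and Laplace errors.

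**Theorem 1.** *Let $u,w_1,\dots,w_N$ be additive $C^1$ functions on a box $B$. Suppose that $u$ has at least three active components and that no $w_l$ is equivalent to $u$ on any sub-box. If continuous functions $H,G_1,\dots,G_N$ satisfy*
$$H(u)=\sum_{l=1}^NG_l(w_l)\quad\text{on }B,$$
*then every interval in $u(B)$ contains an interval on which $H$ is an exponential polynomial.*

The number $N$ is arbitrary, and nothing is assumed about how the $w_l$ relate to each other. Example 3 shows that every exponential polynomial has such a representation locally, so the exceptional class is exact.

**Theorem 2.** *Assume (C1)–(C3) with $d\ge3$. Suppose that also $m=\sum_{l=1}^{K'}G_l(w_l)$ on $Q$, where $K'\le K$, the $w_l$ are additive and $C^1$, and the $G_l$ are continuous.*

*(i) Then $K'=K$ and, after relabelling, $w_k=\lambda_kf_k+c_k$ on $Q$ with $\lambda_k\ne0$.*

*(ii) Every interval in $f_k(Q)$ contains an interval on which $D_k(t)=G_k(\lambda_kt+c_k)-H_k(t)$ is an exponential polynomial.*

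*(iii) If $H_k=\pi_kF_k$ and $G_k=\tilde\pi_k\tilde F_k$, with positive weights and distribution functions that are real analytic on $\mathbb R$, then $\lambda_k>0$, $\tilde\pi_k=\pi_k$ and $\tilde F_k(\lambda_kt+c_k)=F_k(t)$ for all $t$.*

The competing model need not satisfy the nondegeneracy conditions. Thus $K$ is the least number of terms in any such representation of $m$. Part (iii) identifies the whole of (1.1) among analytic error laws, apart from the location and scale of each latent utility. Without analyticity the links can remain ambiguous: if $f_3=f_1+f_2$, one may add $(t,t,-t)$ to $(H_1,H_2,H_3)$.

**Theorem 3.** *Let $\theta\in\Theta_K$ satisfy (C1)–(C3) with $d\ge4$. There is a constant $C$, depending on $\theta$, $\kappa$ and $L$, such that*
$$\rho(\tilde\theta,\theta)\le C\|m_{\tilde\theta}-m_\theta\|\qquad\text{for all }\tilde\theta\in\Theta_K.$$

Separating the subgroups therefore costs only a constant factor relative to estimating their average response.

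**Theorem 4.** *Let $\theta$ be as in Theorem 3, and let (C4) hold with $E(y_i\mid\mathbf z_i)=m_{\theta_n}(\mathbf z_i)$. Here $\theta_n=\theta$, or more generally $\theta_n\in\Theta_K$ and $\|m_{\theta_n}-m_\theta\|=O(\delta_n)$. Then*
$$P(\widehat K=K)\to1,\qquad\rho(\hat\theta,\theta_n)=O_p\big(n^{-\kappa/(2\kappa+1)}\big).$$

We call this the oracle rate, because it is the optimal rate for an additive function when both the labels and the link are known (Stone, 1985, 1986). The constants depend on $\theta$. Linear components inherit this rate; we do not study $\sqrt n$-inference for them.

## 4. Examples

Let $\Lambda(t)=e^t/(1+e^t)$.

**Example 1 (two components do not identify).** Let $p=2$, and for $c\in[1,4]$ put
$$v_c=\log(z_1+c)-\log(z_2+5-c),\qquad\text{so that}\qquad\Lambda(v_c)=\frac{z_1+c}{z_1+z_2+5}.$$
For distinct $c_1,\dots,c_K$, the logit mixture with indices $v_{c_k}$ satisfies (C1)–(C3) with $d=2$. Yet $\Lambda(v_c)$ is affine in $c$, so
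$$\sum_k\pi_k\Lambda(v_{c_k})=\Lambda(v_{\bar c}),\qquad\bar c=\sum_k\pi_kc_k.$$
Any number of subgroups can thus be indistinguishable from one, even when the error law is known.

**Example 2 (three components do not ensure the oracle rate).** Let $p=3$, $u_k=v_k(z_1,z_2)+z_3-\frac12$ for $k=1,\dots,4$, and $m=\frac14\sum_k\Lambda(u_k)$. Conditions (C1)–(C3) hold with $d=3$.

Since $\Lambda'=\Lambda(1-\Lambda)$, the function $\Lambda'(v_c)$ is quadratic in $c$. With $\gamma=(1,-3,3,-1)$, it follows that $\sum_k\gamma_k\Lambda'(u_k)=0$ on the plane $z_3=\frac12$. Take a smooth $\psi\not\equiv0$ supported in $[-\frac12,\frac12]$, and add to $u_k$ the bump
$$\gamma_kb^\kappa\psi\{(z_3-\tfrac12)/b\},\qquad b=n^{-1/(2\kappa+3)}.$$
After standardizing the indices, the original and perturbed models are points $\theta,\theta_n\in\Theta_4$, provided $L$ is large.

By Taylor's formula, $m$ changes by $O(b^{\kappa+1}+b^{2\kappa})=O(b^{\kappa+1})$ on a slab of width $b$, and not at all elsewhere. Hence $\|m_{\theta_n}-m_\theta\|^2=O(1/n)$.

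Each bump has norm of exact order $b^{\kappa+1/2}$, while its projection on $\operatorname{span}(1,u_k)$ is $O(b^{\kappa+1})$. For small $b$ the best matching in $\rho$ is the identity, so $\rho(\theta_n,\theta)\ge cb^{\kappa+1/2}$.

Both response probabilities are bounded away from 0 and 1. The Kullback–Leibler divergence between the two binary samples is therefore bounded. By Le Cam's two-point argument, every estimator has error at least
$$c'\,n^{-(2\kappa+1)/(4\kappa+6)}$$
with probability bounded away from zero, under $\theta$ or under $\theta_n$. This is of larger order than $\delta_n$. So Theorem 3 fails for $d=3$, and no estimator satisfies the conclusion of Theorem 4 at this $\theta$.

**Example 3 (every exponential polynomial is exceptional).** An exponential polynomial has the form $H(t)=\xi^Te^{tA}\eta$ for a real matrix $A$ and real vectors $\xi,\eta$. For additive $C^1$ $u$, the function $H(u)$ is then a finite sum of products $\prod_j\varphi_j(z_j)$ with $C^1$ factors.

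Work on a closed box in $Q$ where $u_2'$ has no zeros. Put $\psi_1=Me^{Mz_1}$ and $\psi_j=M$ for $j\ge2$. Writing $\varphi_j=(\varphi_j+\psi_j)-\psi_j$ and expanding gives, for large $M$,
$$H(u)=\sum_l\pm e^{w_l}$$
with additive $w_l$. As $M\to\infty$, $\partial_2w_l/\partial_1w_l\to0$ uniformly. For large $M$, no $w_l$ is equivalent to $u$ on any sub-box.

## 5. Application to latent-class logit and probit models

Market segmentation commonly uses $m=\sum_k\pi_kF(f_k)$, where $F$ is the logistic or standard normal distribution function. The indices then need no standardization. A buyer with covariates $\mathbf z$ belongs to subgroup $k$ with probability $\pi_kF(f_k(\mathbf z))/m(\mathbf z)$, and there is a similar formula for a non-buyer. All these probabilities are positive, so individual labels cannot be recovered exactly when $K\ge2$. The best possible classification can nevertheless be learned.

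**Corollary 1.** *In this model assume (C1) with $d\ge4$, (C2), (C4), $\pi_k>0$ and $f_{kj}\in\mathcal H([0,1])$. Let $K$ be known or consistently selected. Let $(\hat\pi_k,\hat f_k)$ minimize the squared error over probability vectors and additive indices with components in $\mathcal H([0,1])$. Then, after relabelling,*
$$\sum_k\big(|\hat\pi_k-\pi_k|+\|\hat f_k-f_k\|\big)=O_p(\delta_n).$$
*The misclassification probability of the plug-in rule for a new subject exceeds that of the Bayes rule by $O_p(\delta_n)$.*

The car sales data of Liu and Lin (2019) have one continuous covariate, so they lie outside these results. Example 1 shows that even two would not suffice in general.

## Appendix. Proofs of main results

### A.1. Preliminary lemmas

A continuous function on a box either vanishes identically or has no zeros on some sub-box. We use this repeatedly to shrink boxes. We also need three elementary facts.

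**(F1)** Let $u,w$ be additive and $C^1$ on a box, and let two partial derivatives of $u$, say the first two, have no zeros. If $\nabla w=\lambda(\mathbf z)\nabla u$ throughout, then $\lambda$ is constant. Indeed, $\lambda=w_1'(z_1)/u_1'(z_1)=w_2'(z_2)/u_2'(z_2)$.

**(F2)** Call a box *regular* if each $f_k$ has $d$ partial derivatives without zeros on it and, for every $j$, the gradients $\nabla f_{k,-j}$, $k\le K$, are pairwise linearly independent at every point. Under (C1) with $d\ge3$ and (C2), every box in $Q$ contains a regular box. This follows by shrinking and using (F1).

**(F3)** Let $D$ be real analytic on $\mathbb R$ with finite limits at $\pm\infty$. If $D$ is an exponential polynomial on an interval, it is constant. Indeed, it is then a bounded exponential polynomial on $\mathbb R$, hence a trigonometric sum, and an almost periodic function with a limit is constant.

**Lemma 1.** *Let $U\subset\mathbb R^s$ be open, $s\ge2$. Let $\phi_1,\dots,\phi_N\in C^1(U)$ have nonzero, pairwise linearly independent gradients at $\mathbf z^0\in U$. Let the weights $\omega_k:U\to\mathbb R^{n_k}$ be continuous. Suppose that the entries of $\omega_k$ are linearly independent on every nonempty relatively open subset of every level set of $\phi_k$.*

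*Then $\mathbf z^0$ has an open neighbourhood $V$, with compact closure in $U$, such that each $T_k=\phi_k(V)$ is an open interval and*
$$\mathcal La=\sum_k\omega_k^Ta_k(\phi_k)$$
*defines a bounded operator from $\prod_kL^2(T_k)^{n_k}$ to $L^2(V)$. Its kernel $\mathcal N$ is finite-dimensional and consists of continuous functions, and*
$$\operatorname{dist}(a,\mathcal N)\le C\|\mathcal La\|_{L^2(V)}.\tag{A.1}$$

**Proof.** For a $C^1$ submersion $\Phi$ and a bounded, compactly supported $\chi$, let $\Phi_*\chi$ be the density of the image of $\chi\,d\mathbf z$ under $\Phi$. Local coordinates and a partition of unity show that $\Phi_*\chi$ is bounded, and that it is continuous when $\chi$ is. If $\chi\ge0$ is continuous and positive somewhere on $\Phi^{-1}(t)$, then $\Phi_*\chi(t)>0$.

Normalize so that $\mathbf z^0=0$, $\phi_k(0)=0$ and $e_k=\nabla\phi_k(0)$ is a unit vector. Take $r$ so small that all $\phi_k$ and all pairs $(\phi_k,\phi_l)$, $k\ne l$, are submersions on $\{|\mathbf z|<3r\}\subset U$. Put
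$$V=\{|\mathbf z|<2r:\ |\phi_l|<r\text{ for all }l\},\qquad V_k=\{|\mathbf z|<2r:\ |\phi_l|<r\text{ for all }l\ne k\}.$$

Choose $\eta\in(0,1)$ with $(1+\eta)|e_k^Te_l|<1$ for all $k\ne l$. For small $r$, the segment $\{te_k:|t|\le(1+\eta)r\}$ lies in $V_k$, and its image under $\phi_k$ contains $[-r,r]$. In particular $T_k=(-r,r)$.

Expanding the square,
$$\|\mathcal La\|_{L^2(V)}^2=\sum_k\int a_k^TM_ka_k\,dt+\sum_{k\ne l}\iint a_k(t)^T\Gamma_{kl}(t,t')a_l(t')\,dt\,dt'.$$
Here $M_k=\phi_{k*}(1_V\omega_k\omega_k^T)$ and $\Gamma_{kl}=(\phi_k,\phi_l)_*(1_V\omega_k\omega_l^T)$ are bounded.

Take a continuous $\chi_k$ with values in $[0,1]$, compactly supported in $V_k$ and positive on the $k$th segment. On $T_k$ we have $M_k\ge\phi_{k*}(\chi_k\omega_k\omega_k^T)$. The right side is continuous, and by the hypothesis on $\omega_k$ it is positive definite at every point of the closed interval $[-r,r]$. So $M_k$ is uniformly positive definite.

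Thus $\mathcal L^*\mathcal L$ is an invertible multiplication operator plus a Hilbert–Schmidt operator. It therefore has finite-dimensional kernel and closed range, which gives (A.1).

Finally, let $a\in\mathcal N$ and $t_0\in T_k$. Take a continuous $\chi\ge0$, compactly supported in $V$ and positive somewhere on $\{\phi_k=t_0\}$. Multiplying $\mathcal La=0$ by $\chi\omega_k$ and applying $\phi_{k*}$ gives, for almost every $t$,
$$\phi_{k*}(\chi\omega_k\omega_k^T)(t)\,a_k(t)=-\sum_{l\ne k}\int(\phi_k,\phi_l)_*(\chi\omega_k\omega_l^T)(t,t')\,a_l(t')\,dt'.$$
The right side is continuous. The matrix on the left is continuous and invertible near $t_0$. So $a_k$ has a continuous version. ∎

The constant weight $1$ always satisfies the hypothesis of Lemma 1.

**Lemma 2.** *Let $S,T$ be open intervals and let $H$ be continuous on $S+T$. If the functions $H(s+\cdot)$, $s\in S$, span a finite-dimensional space $E$ on $T$, then $H$ is an exponential polynomial on some interval in $S+T$.*

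**Proof.** Choose a basis $(e_i)$ of $E$ and test functions $\chi_i\in C_c^\infty(T)$ dual to it. Then $H(s+t)=\sum_ib_i(s)e_i(t)$, where $b_i(s)=\int H(s+t)\chi_i(t)\,dt$ is smooth. Hence $H$ is smooth, and for fixed $s_0\in S$ every derivative $H^{(\nu)}(s_0+\cdot)$ lies in $E$. A linear dependence among these derivatives is the required differential equation. ∎

### A.2. Proof of Theorem 1

The preimage under $u$ of any interval in $u(B)$ contains a box. It is therefore enough to find one interval on which $H$ is an exponential polynomial, and we may shrink $B$ freely.

Put $w_0=u$ and $G_0=-H$, so that $\sum_{l=0}^NG_l(w_l)=0$. We may assume that the first three partial derivatives of $u$ have no zeros. Write $x=z_1$, $B=I\times B'$ and $w_l=g_l(x)+v_l(\mathbf z_{-1})$.

*Step 1: fixing $x$.* Shrink $B'$ so that each $\nabla v_l$ vanishes everywhere or nowhere, and any two of these gradients are linearly dependent everywhere or nowhere. Divide the nonconstant $v_l$ into classes with parallel gradients. Choose representatives $\phi_1=v_0,\phi_2,\dots$, and put the constant $v_l$ in the first class $\mathcal C$.

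By the implicit function theorem, on a small open set every $v_l$ is a continuous function of its representative. By (F1), $v_l=\lambda_lv_0+c_l$ for $l\in\mathcal C$, where $\lambda_l$ may be zero.

Apply Lemma 1 to the representatives, with weights $1$. For each fixed $x\in I$, summing the terms of $\sum_lG_l(w_l)=0$ within classes gives an element of $\mathcal N$. The space $\mathcal N$ does not depend on $x$. The first entries
$$t\mapsto\sum_{l\in\mathcal C}G_l(g_l(x)+\lambda_lt+c_l),\qquad t\in T:=T_1,$$
therefore span a finite-dimensional space as $x$ varies. So they equal $\mathbf b(x)^T\mathbf e(t)$ for continuous vector functions $\mathbf b$ and $\mathbf e$.

Absorb the terms with $\lambda_l=0$ into $\mathbf b^T\mathbf e$. Rescale the other terms so that $\lambda_l=1$ and $c_l=0$. This gives
$$\sum_lG_l(g_l(x)+t)=\mathbf b(x)^T\mathbf e(t)\quad\text{on }I\times T,\tag{A.2}$$
where the sum includes $l=0$. For every other $l$ in the sum, $g_l-g_0$ is constant on no interval, because $w_l$ is equivalent to $u$ on no box.

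*Step 2: translating $t$.* Shrink $I$ so that each $g_l'$, and each difference $g_l'-g_{l'}'$, vanishes everywhere or nowhere. Absorb the terms with constant $g_l$ into $\mathbf b^T\mathbf e$, and merge terms whose $g_l$ differ by a constant. Neither operation affects the term $l=0$.

Next choose a subinterval of $I$ on which the span of the entries of $\mathbf b$ has the least dimension. Rewrite $\mathbf b^T\mathbf e$ in a basis of that span. The entries of $\mathbf b$ are now linearly independent on every subinterval.

Apply Lemma 1 in the $(x,t)$-plane to the functions $g_l(x)+t$, with weights $1$, and to the function $t$, with weight $\mathbf b(x)$. The last function is omitted if $\mathbf b$ is empty. The gradients $(g_l',1)$ and $(0,1)$ are pairwise independent, so the hypotheses hold.

For all small $s$, we may replace $t$ by $t+s$ in (A.2) on the resulting neighbourhood $V$. This shows that
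$$\big((G_l(s+\cdot))_l,\,-\mathbf e(s+\cdot)\big)$$
belongs to the finite-dimensional kernel. Lemma 2 now applies to $G_0=-H$. ∎

### A.3. Proof of Theorem 2

For each $k$,
$$H_k(f_k)=\sum_lG_l(w_l)-\sum_{k'\ne k}H_{k'}(f_{k'}).$$
By Theorem 1 and (C3), every box contains a sub-box on which some index on the right is equivalent to $f_k$. By (C2), this index is one of the $w_l$. Also by (C2), one $w_l$ cannot serve two values of $k$ on the same box.

Treating $k=1,\dots,K$ in turn, we find that $K'=K$ and that every box contains a regular box on which
$$\nabla w_{\sigma(k)}=\lambda_k\nabla f_k,\qquad k=1,\dots,K,$$
for a permutation $\sigma$ and nonzero constants $\lambda_k$. Call such a box *matched*, with label $(\sigma,\lambda)$.

Suppose that two matched boxes have a value of $\mathbf z_{-j}$ in common. At that value the vectors $\nabla f_{k,-j}$ are nonzero and pairwise independent. Each $\nabla w_{l,-j}$ is thus a multiple of exactly one of them, and the two labels coincide.

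Fix a matched box with label $(\sigma,\lambda)$, and fix $j$. Replace its $j$th side by any open interval $I'\subset[0,1]$. The new box contains a matched box, which must have the same label. Hence $w_{\sigma(k)j}'=\lambda_kf_{kj}'$ somewhere in $I'$. As $I'$ was arbitrary, continuity gives equality on $[0,1]$. This proves (i).

Now $\sum_kD_k(f_k)=0$ on $Q$, so (ii) follows from Theorem 1.

In (iii), $D_k$ is analytic with finite limits at $\pm\infty$, and so is constant by (F3). Comparing the two limits gives $\operatorname{sign}(\lambda_k)\tilde\pi_k=\pi_k$. Thus $\lambda_k>0$ and $\tilde\pi_k=\pi_k$, and $D_k=D_k(-\infty)=0$. ∎

### A.4. Proof of Theorem 3

We first bound the linearized problem.

**Lemma 3.** *Assume (C1)–(C3) with $d\ge4$, and let the $H_k$ be $C^1$. There is a constant $C$ such that, for all continuous $a_k$ and all continuous additive $h_k$,*
$$\sum_k\inf_{\lambda,c}\|h_k-\lambda f_k-c\|\le C\|R\|,\qquad R=\sum_k\{a_k(f_k)+H_k'(f_k)h_k\}.$$

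**Proof.** The derivatives $H_k'$ also satisfy (C3). When a coordinate $j$ has been chosen, we write $x=z_j$, $v_k=f_{k,-j}$, $q_k=h_{k,-j}$ and
$$A_k(x,t)=a_k(f_{kj}(x)+t)+H_k'(f_{kj}(x)+t)\,h_{kj}(x).$$
Then
$$R=\sum_k\{A_k(x,v_k)+q_kH_k'(f_{kj}(x)+v_k)\}.\tag{A.3}$$
Each $v_k$ has at least three active components.

*Step 1: a finite-dimensional kernel.* On a regular box, apply Lemma 1 to $f_1,\dots,f_K$, with weights $1$, and to $z_1,\dots,z_p$, each with the weight vector $(H_k'(f_k))_{k\le K}$. The gradients are pairwise independent.

To check the weights, suppose that $\sum_k\xi_kH_k'(f_{kj}(x)+v_k)=0$ on a box in the hyperplane $z_j=x$. If some $\xi_k\ne0$, Theorem 1 and (C2) make $H_k'$ an exponential polynomial on an interval. This contradicts (C3).

We obtain a set $V$, an operator $(a,h)\mapsto R|_V$ satisfying (A.1), and a finite-dimensional kernel $\mathcal N$ of continuous functions.

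*Step 2: the form of the kernel.* Let $(a,h)\in\mathcal N$ and fix $k_0$. We claim that every box $B\subset V$ contains a box on which $h_{k_0}$ is an affine function of $f_{k_0}$.

Choose $j$ such that $f_{k_0j}'$ has no zeros on $B$. Shrink the projection $B_{-j}$ so that each $k$ is of one of two kinds: $q_k$ is an affine function of $v_k$ on all of $B_{-j}$, or on no sub-box.

For $k$ of the second kind, $q_k$ is not constant on any nonempty relatively open piece of a level set of $v_k$. Suppose it were, and subtract constants so that all components vanish at a point of that piece. Number three coordinates in which $v_k$ has nonzero derivatives as $1,2,3$. Locally $q_{ki}=\alpha_i(v_{ki})$ for $i\le3$, with continuous $\alpha_i$, and
$$\alpha_1(t)+\alpha_2(s)+\alpha_3(-t-s)=0\quad\text{for small }s,t.$$
Setting $s=0$ or $t=0$ reduces this to Cauchy's equation, so $\alpha_1(t)=\lambda t$ near $0$. Now vary any coordinate $i\neq1$, and adjust the first coordinate to stay on the level set. This gives $q_{ki}=\lambda v_{ki}$ locally. Thus $q_k=\lambda v_k$ on a sub-box, a contradiction.

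We may therefore apply Lemma 1 on $B_{-j}$ to $v_1,\dots,v_K$, with weight $1$ for the first kind and weight $(1,q_k)$ for the second. For every $x$, (A.3) with $R=0$ gives an element of the same finite-dimensional kernel.

If $k_0$ were of the second kind, one entry of that element would be $H_{k_0}'(f_{k_0j}(x)+\cdot)$. Since $f_{k_0j}(x)$ ranges over an interval, Lemma 2 would contradict (C3). So $h_{k_0,-j}$ is an affine function of $f_{k_0,-j}$.

Repeat the argument with a second coordinate in which $f_{k_0}$ has nonzero derivative. A third such coordinate shows that the two slopes agree. The claim follows.

Apply the claim successively to all $k_0$ and to a basis of $\mathcal N$. This gives a single box $B=\prod_jI_j\subset V$ on which $h_k\in\operatorname{span}(1,f_k)$ for every $k$ and every element of $\mathcal N$.

Now let $(a,h)$ be arbitrary. By (A.1), the $L^2(B)$-distance from $h_k$ to $\operatorname{span}(1,f_k)$ is at most $C\|R\|$. Subtract from $h_k$, on all of $Q$, its $L^2(B)$-projection $\lambda f_k+c$, and add $(\lambda t+c)H_k'(t)$ to $a_k(t)$. Neither side of the desired inequality changes.

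Since $h_k$ now has mean zero on $B$, we may centre each $h_{kj}$ on $I_j$. Orthogonality of the components then gives
$$\|h_{kj}\|_{L^2(I_j)}\le C\|R\|\quad\text{for all }k,j.\tag{A.4}$$

*Step 3: from $I_j$ to $[0,1]$.* Fix $j$, and for $x\in[0,1]$ put
$$\tau(x)=\Big\|\sum_kA_k(x,v_k)\Big\|_{L^2(B_{-j})}.$$
By (A.3) and (A.4), $\|\tau\|_{L^2[0,1]}\le C\|R\|$. Apply Lemma 1 on $B_{-j}$ to $v_1,\dots,v_K$ with weights $1$, and call the kernel $\mathcal N'$.

Fix $k$. Theorem 1, applied successively to a basis of $\mathcal N'$, gives an interval $T\subset T_k$ on which the $k$th entries of all elements of $\mathcal N'$ are exponential polynomials. They lie in the solution space $E$ of a single equation with constant coefficients. This space is finite-dimensional and translation invariant. By (A.1),
$$\operatorname{dist}_{L^2(T)}(A_k(x,\cdot),E)\le C\tau(x).$$

Let $T'$ be the middle half of $T$. Suppose that $s=f_{kj}(x)-f_{kj}(x')$ satisfies $|s|<|T|/4$. For $t\in T'$ the unknown function $a_k$ cancels in the difference
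$$A_k(x,t)-A_k(x',t+s)=H_k'(f_{kj}(x)+t)\{h_{kj}(x)-h_{kj}(x')\}.$$
The $L^2(T')$-distance from $H_k'(f_{kj}(x)+\cdot)$ to $E$ is continuous in $x$ and positive by (C3). It is thus bounded below on $[0,1]$. By translation invariance of $E$,
$$|h_{kj}(x)-h_{kj}(x')|\le C\{\tau(x)+\tau(x')\}.$$

Divide $[0,1]$ into finitely many intervals so short that this bound applies to any two points in the same or adjacent intervals. Chaining, and averaging over the intermediate points, gives for all $x,x'$
$$|h_{kj}(x)-h_{kj}(x')|\le C\Big\{\tau(x)+\tau(x')+\int_0^1\tau\Big\}.$$
Hence $h_{kj}$ is within $C\|R\|$ of a constant in $L^2[0,1]$. The sets $B$ and $T$ and the space $E$ do not depend on $(a,h)$. Summing over $j$ and $k$ proves the lemma. ∎

Suppose now that Theorem 3 fails. Then there are $\theta_n=(H_{kn},f_{kn})_k\in\Theta_K$ with
$$\|m_{\theta_n}-m_\theta\|/\rho(\theta_n,\theta)\to0.$$
Since $\rho$ is bounded, a subsequence converges in $C^1$ to some $\theta^*\in\Theta_K$ with $m_{\theta^*}=m_\theta$.

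By Theorem 2(i) and the normalization, we may relabel and reflect the pairs $(H_{kn},f_{kn})$ so that $f_k^*=f_k$. By Theorem 2(ii), the links $H_k^*$ satisfy (C3). So Lemma 3 applies at $\theta^*$.

Put $a_k=H_{kn}-H_k^*$ and $h_k=f_{kn}-f_k$. By the mean value theorem,
$$m_{\theta_n}-m_\theta=\sum_k\big[a_k(f_k)+\{(H_k^*)'(f_k)+o(1)\}h_k\big],$$
where the $o(1)$ is uniform on $Q$.

The normalization gives $\langle h_k,1\rangle=0$ and $\langle h_k,f_k\rangle=-\|h_k\|^2/2$. The squared distance from $h_k$ to $\operatorname{span}(1,f_k)$ is therefore $\|h_k\|^2-\|h_k\|^4/4$. Lemma 3 yields
$$\sum_k\|h_k\|\le C\|m_{\theta_n}-m_\theta\|+o\Big(\sum_k\|h_k\|\Big).$$
Since $\rho(\theta_n,\theta)\le\sum_k\|h_k\|$, this contradicts the choice of $\theta_n$. ∎

### A.5. Proof of Theorem 4

A univariate Hölder ball has sup-norm entropy $O(\varepsilon^{-1/\kappa})$. The links are uniformly Lipschitz, so the same bound holds for $\{m_{\tilde\theta}:\tilde\theta\in\Theta_k\}$ for each fixed $k$.

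We use two standard facts about uniformly bounded classes with this entropy and bounded responses (van der Vaart and Wellner, 1996, Theorem 3.4.1 and Lemma 3.4.2). Both hold uniformly over the distribution of the data.

- The deviation $\sup_{\Theta_k}|S_n-ES_n|$ is $O_p(n^{-1/2})$.
- If the class contains the regression function, any $\delta_n^2$-minimizer of $S_n$ has error $O_p(\delta_n)$ in $L^2$ of the design.

The second fact, (C4) and Theorem 3 give
$$\rho(\hat\theta^{(K)},\theta_n)\le\rho(\hat\theta^{(K)},\theta)+\rho(\theta_n,\theta)\le C\|m_{\hat\theta^{(K)}}-m_{\theta_n}\|+2C\|m_{\theta_n}-m_\theta\|=O_p(\delta_n).$$

It remains to treat $\widehat K$. Let $r_k=\min_{\tilde\theta\in\Theta_k}E\{m_{\tilde\theta}(\mathbf z)-m_\theta(\mathbf z)\}^2$. By compactness and Theorem 2, $r_k>0$ for $k<K$.

For such $k$, uniqueness of Fourier transforms shows that the residual of a minimizer has nonzero inner product, in $L^2$ of the design, with some $\cos(\xi^T\mathbf z+c)$, $\xi\ne0$. A small multiple of this function is an admissible extra term, because a standardized linear index has slopes at most $\sqrt{12}<L$. Hence $r_{k+1}<r_k$.

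By the first fact, $S_n(\hat\theta^{(k)})-S_n(\hat\theta^{(k+1)})$ converges in probability to $r_k-r_{k+1}>0$ for $k<K$. For $k=K$ it is $O_p(n^{-1/2})$, since both classes contain $m_{\theta_n}$. Thus $P(\widehat K=K)\to1$. ∎

### A.6. Proof of Corollary 1

Condition (C3) holds by (F3). For real $b_k$ and continuous additive $h_k$, put
$$R=\sum_k\{b_kF(f_k)+\pi_kF'(f_k)h_k\}.$$
We claim that $\sum_k(|b_k|+\|h_k\|)\le C\|R\|$.

By Lemma 3, $h_k$ is within $C\|R\|$ of some $\lambda_kf_k+c_k$. So it suffices to show that $(b_k,\lambda_k,c_k)_k\mapsto R$ is injective when $h_k=\lambda_kf_k+c_k$. In that case $R=\sum_kD_k(f_k)$, where
$$D_k(t)=b_kF(t)+\pi_k(\lambda_kt+c_k)F'(t).$$
The function $D_k$ is analytic, with limits $0$ at $-\infty$ and $b_k$ at $+\infty$. If $R=0$, Theorem 1 and (F3) give $D_k=0$. Then $b_k=\lambda_k=c_k=0$, which proves the claim.

By Theorem 2(i) and (iii), the true parameter is the only point of the compact parameter set with regression function $m$, up to relabelling. The compactness and mean value argument of Section A.4, with the claim in place of Lemma 3, gives
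$$\min_\sigma\sum_k\big(|\tilde\pi_{\sigma(k)}-\pi_k|+\|\tilde f_{\sigma(k)}-f_k\|\big)\le C\|\tilde m-m\|.$$
The least squares bound of Section A.5 then gives the stated rate.

On this parameter set, $m$ is bounded away from 0 and 1. The membership probabilities given $(y,\mathbf z)$ are therefore Lipschitz in $(\pi_k,f_k(\mathbf z))_k$. The excess misclassification probability of the plug-in rule is at most twice the expected largest error in these probabilities, which is $O_p(\delta_n)$. ∎

## References

Aragam, B., Yang, R., 2023. Uniform consistency in nonparametric mixture models. Ann. Statist. 51, 362–390.

arXiv:2612.09318, 2026. Global identifiability of shallow Kolmogorov–Arnold networks. Preprint.

arXiv:2612.38050, 2026. Uniqueness of shallow Kolmogorov–Arnold networks: sparse nodes, few inputs, and exact reconstruction. Preprint.

Breiman, L., Friedman, J.H., 1985. Estimating optimal transformations for multiple regression and correlation. J. Amer. Statist. Assoc. 80, 580–598.

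Diaconis, P., Shahshahani, M., 1984. On nonlinear functions of linear combinations. SIAM J. Sci. Statist. Comput. 5, 175–191.

Fox, J.T., Gandhi, A., 2016. Nonparametric identification and estimation of random coefficients in multinomial choice models. RAND J. Econ. 47, 118–139.

Horowitz, J.L., Mammen, E., 2007. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. Ann. Statist. 35, 2589–2619.

Ichimura, H., Thompson, T.S., 1998. Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. J. Econometrics 86, 269–295.

Kitamura, Y., Laage, L., 2018. Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Kolmogorov, A.N., 1957. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR 114, 953–956.

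Levi-Civita, T., 1913. Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. Atti Accad. Naz. Lincei Rend. 22, 181–183.

Li, M., Zhang, P., Bing, X., 2026. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Liu, L., Lin, L., 2019. Subgroup analysis for heterogeneous additive partially linear models and its application to car sales data. Comput. Statist. Data Anal. 138, 239–259.

Ma, S., Huang, J., 2017. A concave pairwise fusion approach to subgroup analysis. J. Amer. Statist. Assoc. 112, 410–423.

Marín, D., Pereira, J.V., Pirio, L., 2006. On planar webs with infinitesimal automorphisms. In: Inspired by S.S. Chern. World Scientific, pp. 351–364.

Pereira, J.V., Pirio, L., 2015. An Invitation to Web Geometry. Springer, Cham.

Stone, C.J., 1985. Additive regression and other nonparametric models. Ann. Statist. 13, 689–705.

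Stone, C.J., 1986. The dimensionality reduction principle for generalized additive models. Ann. Statist. 14, 590–606.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Vitushkin, A.G., Henkin, G.M., 1967. Linear superpositions of functions. Russian Math. Surveys 22 (1), 77–125.

Yuan, M., 2011. On the identifiability of additive index models. Statist. Sinica 21, 1901–1911.
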